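\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{\bf A short proof of the asymptotics for multiple samples with random membership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sorting observations by random group labels produces several samples of random sizes. Shin (2026) described the distribution of these samples and deduced a central limit theorem for stratified sampling. We obtain a stronger form of the first result by passing to the limit in one finite product. The second then follows from the ordinary central limit theorem, with no approximation of the random sizes by fixed ones.
\end{abstract}

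\section{Introduction}\label{intro}

When units are divided into groups after being sampled, it is tempting to analyze the groups as if their sizes had been fixed in advance. \citet{Shin2026} justifies this for independent units whose group labels need not be identically distributed. That paper has two main results. Its Proposition 2.1 says that the groups form independent iid samples, each independent of its own size, and its Proposition 3.2 gives a central limit theorem and a confidence region for the stratified mean. We know of three methods in the literature for results of this kind:
\begin{enumerate}
\item Sum over all positions at which the members of each group can appear. This is Shin's method for Proposition 2.1. It is in the tradition of optional skipping \citep{Doob1936,Simons2002} and of its versions for adaptive allocation \citep{Melfi2000,Belisle2008}.
\item Construct a second experiment that draws from one iid sequence per group, and show that it has the same law as the first. This is the reward-stack model for bandits; see Section 4.6 of \citet{Lattimore2020} and Appendix A.1.1 of \citet{Imbens2026}. \citet{Bugni2018} use a related coupling.
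\item Apply Lindeberg's theorem conditionally on the labels, and remove the conditioning by bounded convergence, as in \citet{Ye2022}. This gives asymptotic normality, but does not describe the infinite sequences of group members.
\end{enumerate}

We give a more direct proof of both of Shin's results. Once the first $n$ labels are specified, the probability that each of the first $n$ observations lies in a prescribed set is a finite product. This factorization is familiar, and underlies methods 2 and 3. Our observation is that if the sets are indexed by group and by rank within the group, then letting $n\to\infty$ in the factorization already proves the independence result, on the original probability space. It also shows that the samples are jointly independent of \emph{all} the sample sizes, which removes the main step in Shin's proof of the limit theorem. Appendix \ref{proofs} contains the proofs.

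\section{Framework}\label{framework}

We keep the setting of \citet{Shin2026}. Let $(M,\mathcal B)$ be any measurable space, and let $\Xi:=\{1,\ldots,\xi\}$ index the groups. On a probability space $(\Omega,\mathcal F,P)$ we are given random elements $(Y,S),(Y_1,S_1),(Y_2,S_2),\ldots$ of $M\times\Xi$, each consisting of an observation and a label. The pair $(Y,S)$ describes the population. With $I$ denoting an indicator, put
\[
N_n^s:=\sum_{i=1}^n I\{S_i=s\},\qquad p_s:=P(S=s),\qquad \nu_s(A):=P(Y\in A\mid S=s).
\]
Shin's hypotheses, which remain in force below, can be written as follows.

\begin{assumption}\label{assumption}
(a) The pairs $(Y_i,S_i)$, $i\in\mathbb Z^+$, are independent. Moreover, for each $s\in\Xi$: (b) $P(S_i=s,\,Y_i\in A)=P(S_i=s)\,\nu_s(A)$ for all $i\in\mathbb Z^+$ and $A\in\mathcal B$; (c) the event $\Omega^s:=\{N_n^s\to\infty\}$ has probability one; and (d) $p_s>0$.
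\end{assumption}

On $\Omega^s$, let $K_j^s$ be the $j$th index $i$ with $S_i=s$, and off $\Omega^s$ let $K_j^s:=1$. The $j$th member of group $s$ is then $(Y_{(j)}^s,S_{(j)}^s):=(Y_{K_j^s},S_{K_j^s})$.

\begin{proposition}\label{iid}
(a) Every $K_j^s$, $Y_{(j)}^s$ and $S_{(j)}^s$ is measurable.

(b) Each $Y_{(j)}^s$ has law $\nu_s$. For every $k\in\mathbb Z^+$, the vector $(S_1,\ldots,S_k)$ and the elements $Y_{(j)}^s$ ($s\in\Xi$, $j\in\mathbb Z^+$) are mutually independent.
\end{proposition}

This contains all of Proposition 2.1 of \citet{Shin2026}. Indeed, $N_n^s$ is a function of $(S_1,\ldots,S_n)$, and functions of disjoint parts of an independent family are independent. So $N_n^s,Y_{(1)}^s,Y_{(2)}^s,\ldots$ are independent for each $s$ and $n$, and the $\xi$ vectors $(Y_{(1)}^s,\ldots,Y_{(m_s)}^s)$ are independent for any $m_1,\ldots,m_\xi$.

The gain is that we may condition on the whole vector $(N_n^1,\ldots,N_n^\xi)$ without changing the joint law of the $Y_{(j)}^s$. Limit theorems for fixed sizes can therefore be averaged over the random sizes. Such averaging is classical; see \citet{Robbins1948}, and \citet{Kern2012} for several indices. The case we need takes one line, and is proved in (\ref{cf}).

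\section{Application to stratified sampling}\label{stratified}

Now take $M=\mathbb R^d$. When they exist, $\mu^s$ and $\Sigma^s$ denote the mean and covariance matrix of $\nu_s$. Given random weights $\hat\lambda_n^1,\ldots,\hat\lambda_n^\xi\in[0,1]$ with sum one, define
\[
\hat\mu_m^s:=\frac1m\sum_{j=1}^mY_{(j)}^s,\qquad
\hat\mu_n:=\sum_{s=1}^\xi\hat\lambda_n^s\hat\mu_{N_n^s}^s,\qquad
\hat\Sigma_n^s:=\frac1{N_n^s-1}\sum_{j=1}^{N_n^s}\big(Y_{(j)}^s-\hat\mu_{N_n^s}^s\big)\big(Y_{(j)}^s-\hat\mu_{N_n^s}^s\big)^T.
\]
The weights may depend on the data in any way. Since $P(\min_sN_n^s\geq2)\to1$, the values given to these statistics when a denominator vanishes do not matter. The next two statements are Propositions 3.1 and 3.2 of \citet{Shin2026}.

\begin{proposition}\label{cons}
Let every $\nu_s$ have a finite first moment. If $\hat\lambda_n^s\to p_s$ almost surely for each $s$, then $\hat\mu_n\to E(Y)$ almost surely. The same holds with convergence in probability in both places.
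\end{proposition}

\begin{proposition}\label{clt}
For each $s\in\Xi$, let $\nu_s$ have a finite second moment, let $\hat\lambda_n^s=p_s+o_p(n^{-1/2})$, and let $N_n^s/n$ converge in probability to a constant $f_s>0$. Put
\[
V:=\sum_{s=1}^\xi\frac{p_s^2}{f_s}\Sigma^s,\qquad
\hat V_n:=\sum_{s=1}^\xi\frac{n(\hat\lambda_n^s)^2}{N_n^s}\hat\Sigma_n^s.
\]

(a) We have $n^{1/2}(\hat\mu_n-E(Y))\rightsquigarrow N(0,V)$.

(b) If $V$ is invertible, then so is $\hat V_n$ with probability tending to one, and for $\alpha\in(0,1)$,
\[
P\Big(n\big(\hat\mu_n-E(Y)\big)^T\hat V_n^{-1}\big(\hat\mu_n-E(Y)\big)<\chi^2_{1-\alpha,d}\Big)\to1-\alpha.
\]
Here $\chi^2_{1-\alpha,d}$ is the upper $\alpha$ point of the $\chi_d^2$ law.
\end{proposition}

Invertibility of $V$ is implicit in Shin's statement of (b), so requiring it loses nothing. If $Vv=0$ with $v\neq0$, then $v^T\Sigma^sv=0$ for every $s$. Hence $v^TY_{(j)}^s=v^T\mu^s$ a.s.\ for all $s$ and $j$, so $\hat V_nv=0$ and $\hat V_n^{-1}$ does not exist. Part (a) allows $V$ to be singular.

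\section{Discussion}

We have derived both main results from the identity (\ref{finite}). It replaces four separate computations with infinite sums in \citet{Shin2026}: one for the marginal law, two for independence from the sample size, and one for independence between groups. The single display (\ref{cf}) replaces that paper's second-moment comparison of the sizes $N_n^s$ and $\lfloor nf_s\rfloor$, and its estimates for random indices (Proposition 2.2(c) and (d) there) are not needed.

The other routes to Proposition \ref{iid} need the same factorization, and more. A coupling proof must also construct the second experiment, extend the equality of laws to infinite sequences, and carry it through the sorting map. The folklore alternative of conditioning on the entire label sequence must identify a conditional law given that sequence and justify substituting the random indices into it. Here we only split $\Omega$ into finitely many events and take a bounded limit.

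Finally, Assumption \ref{assumption}(a) and (b) are used only through the formula
\[
P(S_i=s_i,\ Y_i\in A_i\text{ for }i\leq n)=P(S_i=s_i\text{ for }i\leq n)\prod_{i=1}^n\nu_{s_i}(A_i).
\]
All three propositions therefore remain true for dependent labels, provided that this formula holds for all $n$, $s_i$ and $A_i$.

\appendix
\section{Proofs}\label{proofs}

Proposition \ref{iid} needs only bounded convergence. The other two use the following textbook facts; see Chapter 2 of \citet{vdV1998}. The mean $\bar X_m$ of $m$ iid integrable random vectors tends to $E(X_1)$ a.s.\ (the strong law), and $m^{1/2}(\bar X_m-E(X_1))\rightsquigarrow N(0,\mathrm{Cov}(X_1))$ if second moments are finite (the central limit theorem). Next, $X_n\rightsquigarrow X$ if and only if the characteristic functions converge pointwise to that of $X$ (L\'evy's theorem). Lastly, if $X_n\rightsquigarrow X$, $W_n$ tends in probability to a constant $w$, and the measurable map $g$ is continuous at every point of the form $(x,w)$, then $g(X_n,W_n)\rightsquigarrow g(X,w)$ (Slutsky's theorem).

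\begin{proof}[Proof of Proposition \ref{iid}]
(a) The set $\Omega^s=\limsup_i\{S_i=s\}$ is measurable. On it, $K_j^s=t$ means that $S_t=s$ and $N_t^s=j$, and off it $K_j^s=1$. So the sets $\{K_j^s=t\}$, $t\in\mathbb Z^+$, form a countable measurable partition, and $(Y_{(j)}^s,S_{(j)}^s)=(Y_t,S_t)$ on the $t$th of them.

(b) Choose sets $A_j^s\in\mathcal B$ ($s\in\Xi$, $j\in\mathbb Z^+$), all but finitely many equal to $M$. Let $R_i:=N_i^{S_i}$ be the rank of unit $i$ within its group, and put
\[
G_n:=\prod_{i=1}^nI\big\{Y_i\in A_{R_i}^{S_i}\big\},\qquad
H_n:=\prod_{i=1}^n\nu_{S_i}\big(A_{R_i}^{S_i}\big).
\]
On an event $C=\{S_1=s_1,\ldots,S_n=s_n\}$, the ranks $R_1,\ldots,R_n$ are constants $r_1,\ldots,r_n$. Thus Assumption \ref{assumption}(a) and (b) give
\begin{equation}\label{finite}
E(I_CG_n)=\prod_{i=1}^nP\big(S_i=s_i,\,Y_i\in A_{r_i}^{s_i}\big)=P(C)\prod_{i=1}^n\nu_{s_i}\big(A_{r_i}^{s_i}\big)=E(I_CH_n).
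\end{equation}
Now fix $C\in\sigma(S_1,\ldots,S_k)$. For each $n\geq k$ it is a finite disjoint union of such events, so again $E(I_CG_n)=E(I_CH_n)$.

By Assumption \ref{assumption}(c), the map $i\mapsto(S_i,R_i)$ is a.s.\ a bijection from $\mathbb Z^+$ onto $\Xi\times\mathbb Z^+$, with inverse $(s,j)\mapsto K_j^s$. Hence, almost surely, $G_n=\prod_{s,j}I\{Y_{(j)}^s\in A_j^s\}$ and $H_n=\prod_{s,j}\nu_s(A_j^s)$ for all large $n$. Bounded convergence yields
\begin{equation}\label{limit}
P\Big(C\cap\bigcap_{s,j}\{Y_{(j)}^s\in A_j^s\}\Big)=P(C)\prod_{s,j}\nu_s(A_j^s).
\end{equation}
Taking $C=\Omega$ and all but one of the sets equal to $M$ shows that $Y_{(j)}^s$ has law $\nu_s$. Then (\ref{limit}) is the asserted independence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cons}]
By Proposition \ref{iid} and the strong law, $\hat\mu_m^s\to\mu^s$ a.s. Since also $N_n^s\to\infty$ a.s., we have $\hat\mu_{N_n^s}^s\to\mu^s$ a.s. Therefore $\hat\mu_n\to\sum_sp_s\mu^s=E(Y)$, in whichever of the two senses the weights converge.
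\end{proof}

\begin{proof}[Proof of Proposition \ref{clt}]
(a) Let $\varphi_m^s$ be the characteristic function of $U_m^s:=m^{1/2}(\hat\mu_m^s-\mu^s)$, with $U_0^s:=0$. By the central limit theorem, $\varphi_m^s(t)\to\exp(-t^T\Sigma^st/2)$ as $m\to\infty$. Fix $t_1,\ldots,t_\xi\in\mathbb R^d$. Conditioning on $(N_n^1,\ldots,N_n^\xi)$, which takes finitely many values, and using Proposition \ref{iid}(b), we get
\begin{equation}\label{cf}
E\exp\Big(\mathrm i\sum_{s=1}^\xi t_s^TU_{N_n^s}^s\Big)=E\prod_{s=1}^\xi\varphi_{N_n^s}^s(t_s)\longrightarrow\prod_{s=1}^\xi\exp\big(-t_s^T\Sigma^st_s/2\big).
\end{equation}
The limit holds by bounded convergence, because each $N_n^s\to\infty$ a.s. By L\'evy's theorem, $(U_{N_n^s}^s)_{s\in\Xi}\rightsquigarrow(Z_s)_{s\in\Xi}$, where the $Z_s\sim N(0,\Sigma^s)$ are independent. With probability tending to one all groups are nonempty, and then
\[
n^{1/2}\big(\hat\mu_n-E(Y)\big)=\sum_{s=1}^\xi\hat\lambda_n^s\Big(\frac n{N_n^s}\Big)^{1/2}U_{N_n^s}^s+\sum_{s=1}^\xi n^{1/2}(\hat\lambda_n^s-p_s)\mu^s.
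\]
The last sum is $o_p(1)$, so Slutsky's theorem gives the limit $Z:=\sum_sp_sf_s^{-1/2}Z_s\sim N(0,V)$.

(b) The strong law for $Y_{(j)}^s$ and $Y_{(j)}^s(Y_{(j)}^s)^T$, together with $N_n^s\to\infty$ a.s., gives $\hat\Sigma_n^s\to\Sigma^s$ a.s. So $\hat V_n\to V$ in probability, and in particular $P(\det\hat V_n\neq0)\to1$. By (a) and Slutsky's theorem, the quadratic form converges in distribution to $Z^TV^{-1}Z\sim\chi_d^2$. This law has a continuous distribution function, which proves the claim.
\end{proof}

\end{document}
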